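# Partial orientation of causal networks: a short correctness proof by deleting sinks and twins

Claude

*Autonomous unpublished manuscript*

## Abstract

The PCD-by-PCD algorithm of Yin et al. (2008) explores a causal network outward from a target. Their main theorem says that it finds the edges at the target and orients exactly those whose direction is shared by all Markov equivalent networks. The difficult part is the completeness of the orientation rules, which the original proof leaves to earlier work. We prove the whole theorem, including that part, by one induction on the number of nodes. The induction deletes either a sink or one of two twin nodes. It needs no chordal graphs, chain graphs or join trees, and no characterization of Markov equivalence.

**Keywords:** Causal network, Covered edge, Local structural learning, Meek rules.

## 1. Introduction

Observations can show that two variables are directly related without showing which is the cause. For instance, the networks $a\to T\to b$ and $a\leftarrow T\leftarrow b$ imply the same independence, although an intervention on $a$ affects $T$ only in the first. The most that independence tests can recover at a target $T$ is therefore its edges, together with the directions on which all indistinguishable networks agree. Theorem 2 of Yin et al. (2008) states that their PCD-by-PCD algorithm recovers this much. Later local methods with the same aim include those of Wang et al. (2014) and Gao and Ji (2015).

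The original proof shows that a run which does not stop early finds all adjacencies and v-structures in the connected component of $T$. Two substantial results are needed to pass from there to the orientations. One is the theorem of Verma and Pearl (1990) that adjacencies and v-structures determine the equivalence class. The other is the theorem of Meek (1995) that three rules find every direction shared by the class. Meek's proof uses the theory of chordal graphs, as does the related characterization of Andersson et al. (1997).

In this paper we replace both results by a direct argument. Suppose that the rules miss a shared direction. In a smallest such example, every network reachable by reversing covered edges has the same unique sink $y$, and the same unique sink $z$ once $y$ is deleted. Inspecting the parents of $y$ and $z$ then shows that a rule applies after all.

The tools have earlier sources. Covered edge reversals were developed by Chickering (1995). Dor and Tarsi (1992) delete sinks to extend a partially directed graph, and deleting a twin is a familiar device in graph theory. In a study of minimal sets of variables that force an ancestral relation, Burkovskaya and Starkov (2026, Appendix A.3) also reach a unique sink and remove a node whose only child is that sink. Our contribution is the induction that turns these tools into a completeness proof.

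Section 2 gives definitions and two elementary lemmas. Section 3 states the algorithm and the theorems and compares the proof with earlier ones. Section 4 discusses its scope. The lemmas are proved in Appendix A and the theorems in Appendix B.

## 2. Preliminaries

In this section we fix the terminology and describe the operations used in the induction.

### 2.1 Graphs and independence

All graphs are finite, and a directed edge is called an *arrow*. For a graph $D$, we write $D[V]$ for the subgraph induced on $V$ and $D-s$ for the graph with node $s$ deleted. In a directed acyclic graph (DAG), $pa(v)$ is the set of parents of $v$, and a *sink* is a node without children. A *v-structure* is a configuration $a\to b\leftarrow c$ with $a$ and $c$ distinct and nonadjacent.

A set $S$ *blocks* a path if the path has a noncollider in $S$, or a collider that is outside $S$ and has no descendant in $S$. It *d-separates* two sets of nodes outside $S$ if it blocks every path between them. The only result we use without proof is the one that gives this notion its meaning: the d-separations of a DAG are exactly the conditional independences that hold in all distributions factorizing as $\prod_v p(v\mid pa(v))$ (Geiger et al., 1990).

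A DAG $G$ and a distribution are *faithful* to each other if the conditional independences of the distribution are exactly the d-separations of $G$. Two DAGs are *(Markov) equivalent* if they have the same d-separations. The class of $G$ is represented by a partially directed graph $G^*$ with the adjacencies of $G$. It contains $a\to b$ when every DAG equivalent to $G$ does, and its other edges are undirected.

A DAG $D$ *extends* a partially directed graph $H$ if they have the same nodes and adjacencies, every arrow of $H$ is in $D$, and every v-structure of $D$ is in $H$. The rules of Meek (1995) replace an undirected edge $a-b$ of $H$ by $a\to b$ in three situations:

- **R1.** $c\to a$ for some $c$ not adjacent to $b$.
- **R2.** $a\to c\to b$ for some $c$.
- **R3.** $a-c\to b$ and $a-d\to b$ for two distinct nonadjacent nodes $c$ and $d$.

We call $H$ *closed* if no rule applies. An induced subgraph of a closed graph is closed.

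### 2.2 Flips and removable nodes

An arrow $a\to b$ of a DAG is *covered* if $pa(b)=pa(a)\cup\{a\}$. A *flip* reverses one covered arrow. The following facts are standard, and we include their proofs for completeness.

**Lemma 1**

*(i) Equivalent DAGs have the same adjacencies.*

*(ii) If $b$ is adjacent to both $a$ and $c$, and $S$ d-separates $a$ from $c$, then $a\to b\leftarrow c$ holds if and only if $b\notin S$.*

*(iii) A flip produces an equivalent DAG and can be undone by a flip.*

The *flip class* of a DAG consists of all DAGs reachable from it by flips. An arrow is *fixed* in a flip class if every member contains it.

Two adjacent nodes are *twins* if every other node is a parent of both, a child of both, or adjacent to neither. A node is *removable* if it is a sink or has a twin.

**Lemma 2** *If $s$ is removable in $D$, then every member of the flip class of $D-s$ has the form $E-s$ with $E$ in the flip class of $D$.*

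## 3. Partial orientation around a target

Let $G$ be the underlying DAG on the node set $U$, and let $T$ be the target. Following Yin et al. (2008), we take as given a subroutine that uses independence tests to compute a set $PCD(X)$; see Tsamardinos et al. (2006). Under faithfulness and correct tests, this set contains all parents and children of $X$, and its other members are descendants of $X$. For each other node $Z$ that it excludes, the subroutine records a set $S_{XZ}$ that d-separates $X$ from $Z$.

### 3.1 The algorithm and its correctness

The algorithm maintains a set $V$ of processed nodes, a partially directed graph $H$ on $V$, and a queue.

> **Algorithm: PCD-by-PCD** (Yin et al., 2008)
>
> 1. Start with $V=\{T\}$, and put the members of $PCD(T)$ in the queue.
> 2. Repeat the following round until a stopping condition holds.
>
>    (a) Remove the first node $X$ from the queue.
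>
>    (b) Compute $PCD(X)$.
>
>    (c) Add $X$ to $V$.
>
>    (d) Add the edge $X-Z$ for every $Z\in V$ with $Z\in PCD(X)$ and $X\in PCD(Z)$.
>
>    (e) For each triple $a,b,c$ in $V$ that includes $X$, with $b$ adjacent to the nonadjacent nodes $a$ and $c$, orient $a\to b\leftarrow c$ if $b\notin S_{ac}$.
>
>    (f) Apply R1–R3 until $H$ is closed.
>
>    (g) Append the members of $PCD(X)$ that are neither in $V$ nor in the queue.
>
>    The stopping conditions are: (1) $PCD(T)\subseteq V$ and all edges of $H$ at $T$ are oriented; (2) the queue is empty; (3) $V=U$.
> 3. Output the edges of $H$ at $T$.

This statement makes two points of the original pseudocode precise. Condition (1) is tested only after all candidate neighbors of $T$ have been processed. Also, step (f) runs in every round, whereas the printed version calls it when a new v-structure is found. The theorem would fail under the more literal readings.

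**Example 1.** Let $G$ consist of $a\to T\leftarrow b$ and $T\to c$. Let each $PCD$ set contain only parents and children, and let the initial queue be $(a,b,c)$. After $b$ is processed, all edges found so far are oriented, but stopping would miss $c$. Processing $c$ gives no new v-structure, but skipping step (f) would miss the arrow $T\to c$ of $G^*$.

The main work lies in the following statement about graphs.

**Theorem 1** *Let $H$ be closed, and let $\mathcal C$ be a flip class all of whose members extend $H$. Then every arrow fixed in $\mathcal C$ is an arrow of $H$.*

From it we obtain the main theorem of Yin et al. (2008).

**Theorem 2** *Assume that $G$ and the distribution are faithful to each other and that all independence tests are answered correctly. Then PCD-by-PCD terminates, and its output consists of exactly the edges of $G^*$ at $T$, each directed or undirected as in $G^*$.*

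### 3.2 Comparison between proofs

A complete version of the original proof has to include Theorem 3 of Meek (1995), which rests on five lemmas. The first shows that $a\to b-c$ implies $a\to c$, by examining the four ways in which $a\to b$ could have been derived. The others give chordality of the undirected part, import the join tree theorem of Beeri et al. (1983), turn rooted join trees into orientations, and choose orientations that direct a given edge either way. The Verma–Pearl theorem is then needed to conclude that the resulting DAGs are equivalent.

Andersson et al. (1997) characterize $G^*$ as a chain graph with chordal components and further local properties. The four configurations that "strongly protect" an arrow in their characterization correspond to v-structures and R1–R3. Chickering (1995) is closest to us in method. He uses flips to verify a different algorithm, which labels the edges of a given DAG. That verification relies on the Verma–Pearl theorem, on his theorem that flips connect any two equivalent DAGs, and on five further lemmas.

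Here Lemma 2 and the four short steps proving Theorem 1 take the place of these developments. We never describe the undirected part of $H$ or ask how one of its arrows was derived. We also use only the easy fact that flips preserve equivalence, and not the converse.

## 4. Discussion

The proof uses two properties of step (f): each orientation holds in every DAG extending the current graph, and $H$ is closed when condition (2) or (3) ends the run. It therefore allows additional sound rules, such as Meek's fourth rule, and any order of application. In particular, one may keep the printed trigger for step (f) and close $H$ once before returning.

The same argument, applied to all of $U$, proves that R1–R3 turn the adjacencies and v-structures of $G$ into $G^*$. This is Meek's Theorem 3. We do not address his further theorem on background knowledge, which PCD-by-PCD does not need.

## Appendix A.

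This appendix proves the lemmas of Section 2.

**Proof of Lemma 1.** (i) We show that two nodes are nonadjacent exactly when some set d-separates them. An edge cannot be blocked. If $a$ and $c$ are nonadjacent, name them so that $a$ is not a descendant of $c$. Then $pa(c)$ blocks every path from $c$ to $a$. A path leaving through a parent is blocked at that parent. A path leaving through a child is blocked at its first collider, which is a descendant of $c$.

(ii) The set $S$ blocks the path $a,b,c$. This requires $b\notin S$ if $b$ is a collider on it, and $b\in S$ otherwise.

(iii) Let $a\to b$ be covered, and put $\Pi=pa(a)$. A cycle after the flip would give a directed path from $a$ to a parent of $b$ other than $a$. That parent lies in $\Pi$, so the original graph would have a cycle. After the flip the parent sets of $b$ and $a$ are $\Pi$ and $\Pi\cup\{b\}$, so $b\to a$ is covered. Finally,
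$$p(a\mid \Pi)\,p(b\mid a,\Pi)=p(b\mid \Pi)\,p(a\mid b,\Pi).$$
Hence the same distributions factorize over the two DAGs, and they are equivalent. ■

**Proof of Lemma 2.** It suffices to reproduce one flip of $D-s$ by flips of $D$ that leave $s$ removable. Let $a\to b$ be covered in $D-s$.

Suppose that $s$ is a sink or has a twin outside $\{a,b\}$. Then $s$ is a parent of both $a$ and $b$ or of neither. So $a\to b$ is covered in $D$, and flipping it leaves $s$ removable.

Otherwise $\{a,b\}=\{t,u\}$, where $t$ is a twin of $s$. The nodes $s,t,u$ are pairwise adjacent and have the same parents outside this triple. Their arrows order them linearly, with $u$ first or last. In such a triple the arrow between two consecutive nodes is covered, and flipping it exchanges their positions. Two flips therefore move $u$ to the opposite end. This leaves $s$ and $t$ twins, and its only effect on $D-s$ is to reverse $a\to b$. ■

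## Appendix B.

This appendix proves the theorems of Section 3.

**Proof of Theorem 1.** Take a counterexample with the fewest nodes. It has a fixed arrow $x\to y$ whose edge is undirected in $H$.

*Step 1: $y$ is the only sink of every member of $\mathcal C$.* Let $s$ be removable in some $D\in\mathcal C$. By Lemma 2, every member of the flip class of $D-s$ extends the closed graph $H-s$ and contains all fixed arrows of $\mathcal C$ not incident with $s$. By minimality,
$$\text{every fixed arrow not incident with } s \text{ is in } H. \tag{$*$}$$
Since $x\to y$ is not in $H$, no node other than $x$ and $y$ is removable in any member. Every DAG has a sink and $x$ is never one, so $y$ is the only sink of every member. In particular, $(*)$ holds with $s=y$.

Call a node *penultimate* in $D\in\mathcal C$ if its only child is $y$. Such a node exists, since any sink of $D-y$ is one. Moreover,
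$$\text{if } z\ne x \text{ is penultimate in } D, \text{ then } x\to z \text{ is in } D. \tag{$**$}$$
Indeed, $x$ is not a child of $z$. If the two were nonadjacent, the v-structure $x\to y\leftarrow z$ would put $x\to y$ in $H$.

*Step 2: each member has only one penultimate node.* Two such nodes $z$ and $z'$ in $D$ would be nonadjacent, so $z\to y\leftarrow z'$ would be in $H$. Hence neither is $x$, and $D$ contains $x\to z$ and $x\to z'$ by $(**)$. If one of these two arrows is in $H$, then R2 applies to $x-y$. Otherwise both edges are undirected in $H$, and R3 applies. Both cases are impossible because $H$ is closed.

*Step 3: all members have the same penultimate node.* Otherwise a single flip changes it from $z$ to some $z'\neq z$. Both nodes have the child $y$ before and after the flip, because $y$ is always a sink. So $z$ gains a child and $z'$ loses one, which means that the flipped arrow is $z'\to z$. Before the flip, $z$ and $z'$ have the same parents apart from this covered arrow, and $y$ is the only other child of either. They are therefore twins, and both are removable. Neither is $y$ and at most one is $x$, contrary to Step 1.

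*Step 4: a rule applies.* Let $z$ be the common penultimate node, and fix $D\in\mathcal C$. Every neighbor of $z$ other than $y$ is a parent of $z$ in every member. So all arrows into $z$ are fixed, and they are in $H$ by $(*)$ with $s=y$.

The arrow $z\to y$ is not covered in $D$, since flipping it would give $y$ a child. Thus some $w\notin\{y,z\}$ is a parent of exactly one of $y$ and $z$. It is not adjacent to the other, because neither has a child outside $\{y,z\}$. If $w\to y$, then $w\to y\leftarrow z$ is a v-structure. If $w\to z$, then this arrow is in $H$, and R1 prevents the edge between $z$ and $y$ from being undirected. In both cases $z\to y$ is in $H$.

It follows that $z\ne x$. By $(**)$, $x\to z$ is one of the arrows into $z$, so $H$ contains $x\to z\to y$. Now R2 applies to $x-y$, a contradiction. ■

**Proof of Theorem 2.** Each round adds a new node to $V$, so the algorithm terminates.

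*Edges.* Adjacent nodes of $G$ belong to each other's $PCD$ sets. Nonadjacent nodes cannot both do so, since each would be a descendant of the other. Hence after step (d), $H$ has the adjacencies of $G[V]$, and a separator has been recorded for every nonadjacent pair in $V$. Each stopping condition implies $PCD(T)\subseteq V$, so the output has the correct edges.

*Every arrow of $H$ is in $G^*$.* Let $D$ be any DAG equivalent to $G$. We show that $D[V]$ extends $H$ after every round, as it does initially. The adjacencies agree by Lemma 1(i). By Lemma 1(ii), step (e) orients exactly the v-structures of $D[V]$ that include $X$, and the others were oriented earlier. So $D[V]$ extends $H$ after step (e).

Now suppose that a rule is about to orient $a-b$ as $a\to b$, while $D$ contains $b\to a$. For R1, $D[V]$ has the v-structure $c\to a\leftarrow b$, which is not in $H$. For R2, it has a cycle. For R3, acyclicity forces the v-structure $c\to a\leftarrow d$, which is not in $H$. All three are impossible, so $D[V]$ still extends $H$ after step (f).

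*Every arrow of $G^*$ at $T$ is in $H$.* Under condition (1) this follows from what we have shown, since all edges at $T$ are oriented. Under condition (2) or (3), we have $PCD(X)\subseteq V$ for every $X\in V$, so no edge of $G$ joins $V$ to its complement. Every sequence of flips of $G[V]$ is then also a sequence of flips of $G$. By Lemma 1(iii), each member of the flip class of $G[V]$ has the form $D[V]$ with $D$ equivalent to $G$. Each member therefore extends $H$ and contains all arrows of $G^*[V]$. Since $H$ is closed, Theorem 1 puts all these arrows in $H$. ■

## References

S. A. Andersson, D. Madigan and M. D. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *Ann. Statist.*, 25, 505-541, 1997.

C. Beeri, R. Fagin, D. Maier and M. Yannakakis. On the desirability of acyclic database schemes. *J. ACM*, 30, 479-513, 1983.

A. Burkovskaya and E. Starkov. Causal persuasion. arXiv:2604.20664, 2026.

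D. M. Chickering. A transformational characterization of equivalent Bayesian network structures, in: Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence, 87-98, 1995.

D. Dor and M. Tarsi. A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, Cognitive Systems Laboratory, UCLA, 1992.

T. Gao and Q. Ji. Local causal discovery of direct causes and effects, in: Advances in Neural Information Processing Systems, 2512-2520, 2015.

D. Geiger, T. Verma and J. Pearl. Identifying independence in Bayesian networks. *Networks*, 20, 507-534, 1990.

C. Meek. Causal inference and causal explanation with background knowledge, in: Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence, 403-410, 1995.

I. Tsamardinos, L. Brown and C. Aliferis. The max-min hill-climbing Bayesian network structure learning algorithm. *Machine Learning*, 65, 31-78, 2006.

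T. Verma and J. Pearl. Equivalence and synthesis of causal models, in: Proceedings of the 6th Conference on Uncertainty in Artificial Intelligence, 220-227, 1990.

C. Wang, Y. Zhou, Q. Zhao and Z. Geng. Discovering and orienting the edges connected to a target variable in a DAG via a sequential local learning approach. *Comput. Statist. Data Anal.*, 77, 252-266, 2014.

J. Yin, Y. Zhou, C. Wang, P. He, C. Zheng and Z. Geng. Partial orientation and local structural learning of causal networks for prediction. *JMLR Workshop and Conference Proceedings*, 3, 93-105, 2008.
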